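\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\Ko}{{\mathcal K^{\circ}}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Prox}{{\rm Prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Short Convergence Proof for the Stochastic Proximal Subgradient and Linearized Augmented Lagrange Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Dai, Wang and Zhang for the stochastic approximation proximal subgradient (SAPS) method and the linearized stochastic approximation augmented Lagrange (LSAAL) method. An LSAAL step is a SAPS step with an added skew-adjoint term. Hence the two methods satisfy the same one-step inequality, and its error term contains the optimal multiplier rather than the current one. The ${\rm O}(N^{-1/2})$ expected rate of the minimax optimality measure after $N$ iterations follows by summation, with no drift analysis of the multipliers. One application of Azuma's inequality then improves the high probability bound for LSAAL from ${\rm O}(\log^2(N)N^{-1/2})$ to ${\rm O}(\log(N)N^{-1/2})$, under fewer assumptions. The SAPS theorems are obtained with their original constants. The printed LSAAL constants contain two slips; we show by examples that these must be corrected, and we also prove the corrected inequalities.
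\vskip 6pt \noindent \textbf{Key words}: stochastic minimax optimization, stochastic conic optimization, proximal subgradient method, augmented Lagrange method, skew-adjoint operator, expected convergence rate, high probability bound.
\vskip 6pt \noindent \textbf{AMS subject classification}: 90C15, 90C30, 90C47
\end{abstract}

\section{Introduction}
We study the stochastic minimax problem
\begin{equation}\label{minimax}
\min_{x\in\Re^n}\max_{y\in\Re^m}\Big\{\phi(x,y)=\vartheta(x)+f(x,y)-\omega(y)\Big\},\qquad f(x,y)=\E[F(x,y,\xi)].
\end{equation}
The functions $\vartheta$ and $\omega$ are proper, lower semicontinuous and convex. On $\Z={\rm dom}\,\vartheta\times{\rm dom}\,\omega$, the function $f$ is finite, continuous and convex-concave. Given a saddle point $z^*=(x^*,y^*)$ of $\phi$, the minimax optimality measure of $z=(x,y)\in\Z$ is
$$
\epsilon_\phi(z)=\phi(x,y^*)-\phi(x^*,y).
$$
It is a nonnegative convex function of $z$. Dai, Wang and Zhang \cite{DWZ} bounded this measure for two algorithms, SAPS and LSAAL, in expectation and with high probability. We derive all four of their theorems from one inequality.

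\subsection{Special Cases}
\begin{description}
\item[Constrained and regularized minimax problems.] Here $\vartheta$ and $\omega$ are indicator functions or convex regularizers. SAPS applies when the stochastic subgradients have bounded second moments.

\item[Stochastic convex conic optimization.] LSAAL is designed for
\begin{equation}\label{CP}
\min_{x\in X}\ f(x)=\E[F(x,\xi)]\quad{\rm s.\ t.}\quad g(x)=\E[G(x,\xi)]\in\K,
\end{equation}
with $X\subset\Re^n$ compact and convex, and $\K$ a closed convex cone in a finite-dimensional Hilbert space. Its Lagrangian is
$$
l(x,y)=\E[L(x,y,\xi)],\qquad L(x,y,\xi)=F(x,\xi)+\ip{y}{G(x,\xi)}.
$$
Finding a saddle point of $l$ on $X\times\Ko$, where $\Ko$ is the polar cone, is a problem of the form (\ref{minimax}).
\end{description}

\subsection{Motivation and Contributions}
As in \cite{DWZ}, the following assumptions are in force throughout.
\begin{itemize}
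\item[({\bf A1})] The samples $\xi_1,\xi_2,\ldots$ are independent copies of $\xi$.
\item[({\bf A2})] For $z\in\Z$, an oracle returns a vector $\G(z,\xi)$ with $\E[\G(z,\xi)]\in\partial_xf(z)\times\partial_y[-f](z)$.
\item[({\bf A3})] The function $\phi$ has a saddle point $z^*\in\Z$.
\end{itemize}

The hard part of \cite{DWZ} is the problem (\ref{CP}), because $\nabla_xL(x,y,\xi)$ grows with $y$ and $\Ko$ is unbounded. The proof there first shows that the multipliers $y^k$ drift towards the origin over windows of about $\sqrt N$ iterations. It passes through six lemmas, a corollary and two propositions, and it imports the drift lemma of Yu, Neely and Wei \cite{YNW}. None of this is needed for the rates. Our Theorems 2.1, 2.2, 3.1 and 3.2 correspond to the theorems with the same numbers in \cite{DWZ}.

\begin{itemize}
\item We write LSAAL as SAPS plus a skew-adjoint term. The usual one-step estimate for SAPS survives this term, with the subgradient evaluated at the comparison point (Proposition \ref{key}). \emph{The unbounded multiplier $y^k$ is thereby replaced by the fixed vector $y^*$}, and the two expected rates become one statement.

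\item The noise is proportional to the distance from $z^*$, which is not bounded in advance. Taking a square root turns it into a martingale with bounded increments (Proposition \ref{root}). For LSAAL this gives ${\rm O}(\log(N)N^{-1/2})$ with probability $1-1/N$, where \cite{DWZ} has ${\rm O}(\log^2(N)N^{-1/2})$ with probability $1-5N^{-1/3}$. Existence of a saddle point replaces the Slater condition, and neither a light-tail condition on $F$ nor a lower bound on $N$ is required.

\item For SAPS we obtain exactly the inequalities of \cite{DWZ}, without assuming an almost surely bounded oracle. For LSAAL the inequalities of \cite{DWZ} are false with the constants as printed, although the rates are correct. The Appendix gives counterexamples and proves the corrected inequalities for every $N$. It is not used in Sections \ref{Sec:SAPS} and \ref{Sec:LSAAL}.
\end{itemize}

\subsection{Related Work}
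\begin{description}
\item[Stochastic minimax problems.] The analysis of SAPS in \cite{DWZ} follows Nemirovski \emph{et al.} \cite{NJLS}. Without the skew term, our Proposition \ref{key} is that standard estimate in the compact form of Asi and Duchi \cite[Lemma 3.4]{AD}, and we claim no new idea for the expected rate of SAPS alone. For minimization, the fact that an implicit step only pays for the subgradient at a solution appears in \cite[Theorem 1]{AD}. Bianchi \cite{Bianchi} studied stochastic proximal point steps for monotone operators and saddle functions.

\item[Stochastic convex programming problems.] Rockafellar \cite{Rock} showed that the proximal method of multipliers is the proximal point method for the Lagrangian; Lemma \ref{skew} is his observation applied to the linearized problem. Zhang \emph{et al.} \cite{ZZWX} analyzed the LSAAL iteration for inequality constraints, also through the drift lemma of \cite{YNW}. We know of no earlier analysis of this iteration that avoids the drift argument. Other algorithms cope with unbounded multipliers by drawing a second sample in each iteration \cite{BDL,MB} or by adding a regularizer \cite{NO,YLL}. Among these, Madavan and Bose \cite{MB} also assume only that a saddle point exists. Their one-step inequality still contains the second moment of the current multiplier, which they bound separately under a restriction on the step sizes.

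\item[High probability bounds.] Harvey \emph{et al.} \cite{HLPR} and Liu \emph{et al.} \cite{Liu} handle noise that scales with the distance to a solution by recursions for moment generating functions. Our Lemma \ref{mgf} is a variant of \cite[Lemma 2.2]{Liu}. Square roots of the squared-distance recursion are used by Law, Walton and Yang \cite{LWY} to obtain a drift condition. In Proposition \ref{root} the square root leads directly to the classical inequality of \cite{Azuma,Hoeffding}.
\end{description}

\subsection{Organization and notations}
{\bf Organization.} Section \ref{Sec:SAPS} analyzes SAPS with a skew term, and Section \ref{Sec:LSAAL} applies the result to LSAAL. Section \ref{Sec:dis} contains closing remarks. The Appendix compares constants.\\[2mm]
{\bf Notations.} Norms are Euclidean or operator norms. We write $\Pi_C$ for the projection onto a closed convex set $C$, $\delta_C$ for its indicator function, and $J^*$ for the adjoint of a linear map $J$. The relation $w=\Prox_{\gamma\psi}(u)$ means $u-w\in\gamma\partial\psi(w)$. The convex function $\frac12\|\Pi_\Ko(\cdot)\|^2$ has gradient $\Pi_\Ko$. The symbol $\E_k$ denotes expectation given $\xi_1,\ldots,\xi_{k-1}$, and all selections of subgradients are taken to be measurable.

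We use the Azuma--Hoeffding inequality \cite{Azuma,Hoeffding} in its maximal form. If each $\eta_k$ is a function of $\xi_1,\ldots,\xi_k$ with $|\eta_k|\le B$, then for $t\ge0$,
\begin{equation}\label{AH}
\Prob\Big\{\max_{j\le N}\sum_{k=1}^j(\eta_k-\E_k\eta_k)>Bt\sqrt N\Big\}\le e^{-t^2/2}.
\end{equation}

\section{Stochastic Approximation Proximal Subgradient Method}\label{Sec:SAPS}
Put $\psi(z)=\vartheta(x)+\omega(y)$ and $\G_k=\G(z^k,\xi_k)$. Fix $z^1\in\Z$ and a step size $\gamma>0$. We consider sequences satisfying
\begin{equation}\label{iter}
z^{k+1}=\Prox_{\gamma\psi}\big(z^k-\gamma A_k(z^{k+1})\big),\qquad A_k(z)=\G_k+S_k(z-z^k),
\end{equation}
where the linear map $S_k=-S_k^*$ and the point $z^{k+1}$ are functions of $\xi_1,\ldots,\xi_k$. \emph{The SAPS method is the case $S_k=0$.} All four theorems of \cite{DWZ} use a constant step size, so the output is the plain average. We write
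$$
\bar z^N=\frac1N\sum_{k=1}^Nz^k,\qquad D=\|z^1-z^*\|.
$$

\subsection{Expected convergence rate analysis}
\begin{proposition}\label{key}
Let $\{z^k\}$ satisfy (\ref{iter}). For every $z\in\Z$ and $v_k\in\partial\psi(z^k)$,
\begin{equation}\label{onestep}
2\gamma\big[\psi(z^k)-\psi(z)+\ip{\G_k}{z^k-z}\big]\le\|z^k-z\|^2-\|z^{k+1}-z\|^2+\gamma^2\|v_k+A_k(z)\|^2.
\end{equation}
\end{proposition}
{\bf Proof}. Let $h(w)=\psi(w)-\psi(z)+\ip{A_k(w)}{w-z}$, so that the left side of (\ref{onestep}) is $2\gamma h(z^k)$. Since $z^k-z^{k+1}-\gamma A_k(z^{k+1})\in\gamma\partial\psi(z^{k+1})$,
$$
2\gamma h(z^{k+1})\le2\ip{z^k-z^{k+1}}{z^{k+1}-z}=\|z^k-z\|^2-\|z^{k+1}-z\|^2-\|z^k-z^{k+1}\|^2.
$$
Since $S_k$ is skew-adjoint, $\ip{A_k(w)}{w-z}=\ip{A_k(z)}{w-z}$. So $h$ has the subgradient $v_k+A_k(z)$ at $z^k$, and
$$
2\gamma[h(z^k)-h(z^{k+1})]\le2\gamma\ip{v_k+A_k(z)}{z^k-z^{k+1}}\le\gamma^2\|v_k+A_k(z)\|^2+\|z^k-z^{k+1}\|^2.
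$$
Add the two inequalities.\hfill$\Box$\\

From now on $v_k=v(z^k)$ for a fixed selection $v(z)\in\partial\psi(z)$. Define
$$
H_k=v_k+A_k(z^*),\qquad\zeta_k=\ip{H_k-\E_kH_k}{z^*-z^k}=\ip{\G_k-\E_k\G_k}{z^*-z^k}.
$$
The two expressions for $\zeta_k$ agree because $S_k$ is skew-adjoint. By {\bf(A2)},
$$
\ip{\E_k\G_k}{z^k-z^*}\ge[f(z^k)-f(x^*,y^k)]+[f(x^k,y^*)-f(z^k)],
$$
so for $z=z^*$ the bracket in (\ref{onestep}) is at least $\epsilon_\phi(z^k)-\zeta_k$. Summing and using the convexity of $\epsilon_\phi$, we get for every $j\ge1$
\begin{equation}\label{sum}
\|z^{j+1}-z^*\|^2+2\gamma j\,\epsilon_\phi(\bar z^j)\le D^2+\sum_{k=1}^j\big(\gamma^2\|H_k\|^2+2\gamma\zeta_k\big).
\end{equation}

For SAPS we have $H_k=v_k+\G_k$, which is controlled by the next condition of \cite{DWZ}.
\begin{itemize}
\item[({\bf A4})] For some $M_*>0$ and some selection $v$, $\E\|v(z)+\G(z,\xi)\|^2\le M_*^2$ on $\Z$.
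\end{itemize}

\begin{theorem}\label{expected}
Let $\{z^k\}$ satisfy (\ref{iter}), and let $\E\|H_k\|^2\le M^2$ for all $k$. Then
\begin{equation}\label{exp}
\E[\epsilon_\phi(\bar z^N)]\le\frac{D^2+N\gamma^2M^2}{2N\gamma}.
\end{equation}
In particular, under {\bf(A1)}--{\bf(A4)} the SAPS method satisfies
\begin{description}
\item[(a)] $\E[\epsilon_\phi(\bar z^N)]\le(D^2+M_*^2)/(2\sqrt N)$ if $\gamma=1/\sqrt N$;
\item[(b)] $\E[\epsilon_\phi(\bar z^N)]\le DM_*/\sqrt N$ if $\gamma=D/(M_*\sqrt N)$;
\item[(c)] $\E[\epsilon_\phi(\bar z^N)]\le\max\{\theta,\theta^{-1}\}DM_*/\sqrt N$ if $\gamma=\theta D/(M_*\sqrt N)$ with $\theta>0$.
\end{description}
\end{theorem}
{\bf Proof}. By (\ref{sum}) and induction, each $z^k$ is square integrable, so $\E\zeta_k=0$. Take expectations in (\ref{sum}) with $j=N$. For (a)--(c), substitute $M=M_*$ and the value of $\gamma$.\hfill$\Box$

\subsection{High probability performance analysis}
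We first treat bounded $H_k$, which is the case needed for LSAAL.

\begin{proposition}\label{root}
Let $\{z^k\}$ satisfy (\ref{iter}), and let $\|H_k\|\le M$ for all $k$, where $M>0$. Then for $\Omega\ge0$,
$$
\Prob\Big\{\epsilon_\phi(\bar z^N)\le\frac{D^2+N\gamma^2M^2(1+2\Omega)}{N\gamma}\Big\}\ge1-e^{-\Omega}.
$$
\end{proposition}
{\bf Proof}. Let $W_k=D^2+N\gamma^2M^2+2\gamma\sum_{i<k}\zeta_i$, a function of $\xi_1,\ldots,\xi_{k-1}$. By (\ref{sum}),
$$
W_k>\|z^k-z^*\|^2\quad(1\le k\le N),\qquad W_{N+1}\ge2\gamma N\epsilon_\phi(\bar z^N)\ge0.
$$
Thus $\eta_k=\ip{H_k}{z^*-z^k}/\sqrt{W_k}$ satisfies $|\eta_k|\le M$, and concavity of the square root gives
$$
\sqrt{W_{k+1}}-\sqrt{W_k}\le\frac{\gamma\zeta_k}{\sqrt{W_k}}=\gamma(\eta_k-\E_k\eta_k).
$$
By (\ref{AH}), with probability at least $1-e^{-\Omega}$ we have $\sqrt{W_{N+1}}\le\sqrt{W_1}+\gamma M\sqrt{2N\Omega}$, and hence $W_{N+1}\le2W_1+4N\gamma^2M^2\Omega$. Divide by $2\gamma N$.\hfill$\Box$\\

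The high probability theorem for SAPS in \cite{DWZ} assumes three further conditions.
\begin{itemize}
\item[({\bf B1})] For some $M_*>0$ and some selection $v$, $\E\exp\{\|v(z)+\G(z,\xi)\|^2/M_*^2\}\le e$ on $\Z$.
\item[({\bf B2})] For some $\kappa_0>0$, $\|\G(z,\xi)\|\le\kappa_0$ for all $z\in\Z$ and all $\xi$.
\item[({\bf B3})] For some $q=q(\theta)>0$, the iterates with step size $\gamma=\theta D/(M_*\sqrt N)$ satisfy $\|z^k-z^*\|\le(1+q)D$.
\end{itemize}

\begin{remark}
Conditions {\bf(A4)} and {\bf(B2)} give $\|H_k\|\le\|\E_kH_k\|+2\kappa_0\le M_*+2\kappa_0$. So Proposition \ref{root} with $\Omega=\log N$ already yields the ${\rm O}(\log(N)N^{-1/2})$ bound for SAPS, without the condition {\bf(B3)} on the trajectory.
\end{remark}

To obtain the exact constant of \cite{DWZ} we keep {\bf(B3)} and drop {\bf(B2)} instead. The following lemma handles both random terms of (\ref{sum}) at once.

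\begin{lemma}\label{mgf}
Let $U$ be a random vector with $\E e^{\|U\|^2}\le e$. If a number $a\ge0$ and a vector $b$ satisfy $p:=a+\|b\|^2/2\le1$, then $\E\exp\{a\|U\|^2+\ip{b}{U-\E U}\}\le e^{2p}$.
\end{lemma}
{\bf Proof}. Let $I_\pm=\E\exp\{a\|U\|^2\pm\ip bU\}$. Jensen's inequality gives $e^{-\ip b{\E U}}\le I_-$, so the expectation in question is at most $I_+I_-$. By $\cosh t\le e^{t^2/2}$ and concavity of $t\mapsto t^p$,
$$
I_+I_-\le\Big(\frac{I_++I_-}2\Big)^2\le\big(\E e^{p\|U\|^2}\big)^2\le e^{2p}.\eqno\Box
$$

\begin{theorem}\label{highprob}
Assume {\bf(A1)}--{\bf(A3)}, {\bf(B1)} and {\bf(B3)}, and run SAPS with $\gamma=\theta D/(M_*\sqrt N)$, $\theta>0$. Then for $\Omega>4$,
\begin{equation}\label{hp}
\Prob\Big\{\epsilon_\phi(\bar z^N)\ge\frac{DM_*\max\{\theta,\theta^{-1}\}}{2\sqrt N}\big(3+2q(1+q)\big)\Omega\Big\}\le2e^{-\Omega}.
\end{equation}
\end{theorem}
{\bf Proof}. Let $\rho=1+q$ and $\lambda=1/(2\rho D^2\max\{1,\theta^2\})$. Apply Lemma \ref{mgf} conditionally, with $U=H_k/M_*$, $a=\lambda\gamma^2M_*^2$ and $b=2\lambda\gamma M_*(z^*-z^k)$. Here $a\le1/(2\rho N)$ and $\|b\|^2\le1/N$, so
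$$
\E_k\exp\big\{\lambda(\gamma^2\|H_k\|^2+2\gamma\zeta_k)\big\}\le\exp\{(1+1/\rho)/N\}.
$$
By (\ref{sum}), the variable $Q=2\lambda\gamma N\epsilon_\phi(\bar z^N)$ therefore satisfies $\E e^Q\le e^{1+3/(2\rho)}$. The event in (\ref{hp}) is $\{Q\ge s\Omega\}$ with $s=3/(2\rho)+\rho-1\ge\sqrt6-1>1$. Since $s\Omega\ge\Omega+4(s-1)$, Markov's inequality bounds its probability by
$$
\exp\Big\{9-\frac9{2\rho}-4\rho\Big\}e^{-\Omega}\le e^{9-6\sqrt2}e^{-\Omega}<2e^{-\Omega}.\eqno\Box
$$

\section{Linearized Stochastic Approximation Augmented Lagrange Method}\label{Sec:LSAAL}
We turn to the problem (\ref{CP}). The maps $F(\cdot,\xi)$ and $G(\cdot,\xi)$ are smooth on an open convex set $\mathcal O\supset X$. The function $f$ is convex and $x\mapsto g(x)-\K$ is graph-convex, so $l(\cdot,y)$ is convex for every $y\in\Ko$. We keep the following conditions of \cite{DWZ}, in which all constants are positive.
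\begin{itemize}
\item[({\bf C1})] $\nabla f(x)=\E[\nabla_xF(x,\xi)]$ and ${\rm D}g(x)=\E[{\rm D}_xG(x,\xi)]$ on $\mathcal O$.
\item[({\bf D1})] The diameter of $X$ is at most $R$.
\item[({\bf D2})] $\|G(x,\xi)\|\le\nu_g$ for all $x\in\mathcal O$ and all $\xi$.
\item[({\bf D3})] $\|\nabla_xF(x,\xi)\|\le\kappa_f$ and $\|{\rm D}_xG(x,\xi)\|\le\kappa_g$ for all $x\in\mathcal O$ and all $\xi$.
\end{itemize}
The Slater condition {\bf(D4)} and the light-tail condition {\bf(D5)} of \cite{DWZ} are not used. The augmented Lagrangian and its optimality measure are
$$
l_\sigma(x,y)=f(x)+\frac1{2\sigma}\big[\|\Pi_\Ko(y+\sigma g(x))\|^2-\|y\|^2\big],\qquad\epsilon_{l_\sigma}(z)=l_\sigma(x,y^*)-l_\sigma(x^*,y),
$$
where, as in \cite{DWZ}, $z^*$ is a saddle point of $l_\sigma$ on $\Z=X\times\Ko$.

Write $J_k={\rm D}_xG(x^k,\xi_k)$ and $l_g^k(x)=G(x^k,\xi_k)+J_k(x-x^k)$. The LSAAL method starts from $x^1\in X$ and $y^1=0$, and computes
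\begin{equation}\label{LSAAL}
\begin{aligned}
x^{k+1}&=\mathop{\rm argmin}_{x\in X}\Big\{\ip{\nabla_xF(x^k,\xi_k)}{x}+\frac1{2\sigma}\|\Pi_\Ko(y^k+\sigma l_g^k(x))\|^2+\frac1{2\sigma}\|x-x^k\|^2\Big\},\\
y^{k+1}&=\Pi_\Ko\big(y^k+\sigma l_g^k(x^{k+1})\big).
\end{aligned}
\end{equation}
We apply Section \ref{Sec:SAPS} to the ordinary Lagrangian $l$, with $\psi=\delta_\Z$, $v=0$ and $\G=(\nabla_xL,-\nabla_yL)$. Then {\bf(C1)} gives {\bf(A2)}, and $\epsilon_\phi(z)=l(x,y^*)-l(x^*,y)$.

\begin{lemma}\label{skew}
The iterates (\ref{LSAAL}) satisfy (\ref{iter}) with $\gamma=\sigma$ and the skew-adjoint map $S_k(x,y)=(J_k^*y,-J_kx)$. Moreover, with $\beta_0=\nu_g+\kappa_gR$,
\begin{equation}\label{Abound}
\|A_k(z)\|^2\le(\kappa_f+\kappa_g\|y\|)^2+\beta_0^2\qquad\mbox{for all }z=(x,y)\in\Z.
\end{equation}
\end{lemma}
{\bf Proof}. For this $S_k$ we have $A_k(x,y)=(\nabla_xF(x^k,\xi_k)+J_k^*y,\,-l_g^k(x))$, so (\ref{Abound}) follows from {\bf(D1)}--{\bf(D3)}. The middle term of the objective in (\ref{LSAAL}) has gradient $J_k^*y^{k+1}$ at $x^{k+1}$. Hence the optimality condition reads
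$$
x^{k+1}=\Pi_X\big(x^k-\sigma[\nabla_xF(x^k,\xi_k)+J_k^*y^{k+1}]\big).
$$
Together with the formula for $y^{k+1}$, this is $z^{k+1}=\Pi_\Z(z^k-\sigma A_k(z^{k+1}))$.\hfill$\Box$\\

Two standard facts connect $l$ with $l_\sigma$.

\begin{lemma}\label{compare}
The point $z^*$ is a saddle point of $l$ on $\Z$, and $\epsilon_{l_\sigma}(z)\le\epsilon_\phi(z)+\sigma\nu_g^2/2$ for $z\in\Z$.
\end{lemma}
{\bf Proof}. Let $p=\Pi_\Ko(y^*+\sigma g(x^*))$, so that $\nabla_yl_\sigma(z^*)=(p-y^*)/\sigma$. Optimality of $y^*$ in the feasible direction $p-y^*$ forces $p=y^*$. This says that $y^*$ maximizes $l(x^*,\cdot)$ on $\Ko$. It also gives $\nabla_xl(z^*)=\nabla_xl_\sigma(z^*)$, so $x^*$ minimizes the convex function $l(\cdot,y^*)$ on $X$.

For $y\in\Ko$ and any $d$, convexity of $\|\Pi_\Ko(\cdot)\|^2$ and nonexpansiveness of $\Pi_\Ko$ give
$$
\|y\|^2+2\ip yd\le\|\Pi_\Ko(y+d)\|^2\le\|y+d\|^2.
$$
With $d=\sigma g(x)$ we obtain $l\le l_\sigma\le l+\sigma\nu_g^2/2$ on $\Z$, which proves the second claim.\hfill$\Box$\\

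Both theorems for LSAAL now follow. Put
\begin{equation}\label{const}
M^2=(\kappa_f+\kappa_g\|y^*\|)^2+\beta_0^2,\qquad c=\tfrac12\big(R^2+\|y^*\|^2+M^2+\nu_g^2\big).
\end{equation}

\begin{theorem}\label{Lexp}
Assume {\bf(A1)}, {\bf(C1)} and {\bf(D1)}--{\bf(D3)}. For any $N\ge1$, LSAAL with $\sigma=1/\sqrt N$ satisfies
$$
\E[\epsilon_{l_\sigma}(\bar z^N)]\le\frac c{\sqrt N}.
$$
\end{theorem}
{\bf Proof}. We have $D^2\le R^2+\|y^*\|^2$, and $\|H_k\|=\|A_k(z^*)\|\le M$ by (\ref{Abound}). Apply (\ref{exp}) and Lemma \ref{compare}.\hfill$\Box$

\begin{theorem}\label{Lhp}
In the setting of Theorem \ref{Lexp}, for any $\Omega\ge0$,
$$
\Prob\Big\{\epsilon_{l_\sigma}(\bar z^N)\le\frac{2(c+M^2\Omega)}{\sqrt N}\Big\}\ge1-e^{-\Omega}.
$$
In particular, $\epsilon_{l_\sigma}(\bar z^N)\le2(c+M^2\log N)/\sqrt N$ with probability at least $1-1/N$.
\end{theorem}
{\bf Proof}. Use Proposition \ref{root} in place of (\ref{exp}) in the previous proof.\hfill$\Box$

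\section{Some discussion}\label{Sec:dis}
The primal step of LSAAL uses the new multiplier, and its dual step uses the new primal point. The two corrections form a skew-adjoint map, and this alone removes the difficulty of unbounded subgradients. The constants in (\ref{const}) depend on the norm of one optimal multiplier and not on a Slater margin. Theorems \ref{Lexp} and \ref{Lhp} therefore also cover cones with empty interior, such as those describing affine equality constraints in expectation, whenever a saddle point exists. The second example in the Appendix shows that the term of order $\kappa_g^2\|y^*\|^2$ in $c$ cannot be removed.

\section*{Appendix}
\setcounter{equation}{0}
\setcounter{proposition}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theproposition}{A.\arabic{proposition}}

This appendix concerns only the explicit constants in \cite[Theorems 3.1 and 3.2]{DWZ}. We assume their Slater condition, which provides $\hat x\in X$ and $\varepsilon_0\in(0,\nu_g]$ with
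\begin{equation}\label{slater}
\ip y{g(\hat x)}\le-\varepsilon_0\|y\|\qquad\mbox{for all }y\in\Ko.
\end{equation}
Let $\sigma=1/\sqrt N$, $Y=\|y^*\|$ and $\ell=\log N$, and let $\nu_f>0$ be the constant in their light-tail condition. Define $\Lambda=\kappa_1+\sigma\kappa_2+\kappa_3$, where
$$
\kappa_1=\frac{R^2+2\kappa_fR}{\varepsilon_0},\quad
\kappa_2=\frac{\kappa_f^2+2\nu_g^2+2\kappa_g^2R^2}{\varepsilon_0}-\beta_0,\quad
\kappa_3=2\beta_0+\frac{\varepsilon_0}2+\frac{8\beta_0^2}{\varepsilon_0}\log\frac{32\beta_0^2}{\varepsilon_0^2},
$$
and put
\begin{align*}
C&=\tfrac12(\beta_0^2+\kappa_f^2+Y^2+R^2)+2\nu_g^2+\kappa_g(Y+1)(\kappa_f+1+\kappa_g\Lambda),\\
C'&=C+4\nu_g^2+2\big[\nu_f+\nu_g(Y+\Lambda)+8\beta_0^2\kappa_g^2(Y+1)/\varepsilon_0\big]\ell+32\beta_0^2\nu_g\ell^2/\varepsilon_0.
\end{align*}
After collecting terms, the two bounds of \cite{DWZ} are $C/\sqrt N$ and $C'/\sqrt N$, except that we have made two corrections.
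\begin{itemize}
\item[(i)] In $C$ and $\kappa_2$, the source prints $\kappa_f$ where we have $\kappa_f^2$. This quantity bounds $\|\nabla_xF\|^2$.
\item[(ii)] The source omits $2\kappa_fR$ from $\kappa_1$, because the term $\ip{\nabla_xF(x^t,\xi_t)}{\hat x-x^t}$ is lost in the proof of its Lemma 3.4. The corresponding constant is present in \cite[(11) and (16)]{ZZWX}.
\end{itemize}

\noindent{\bf Both corrections are necessary.} In the two examples $\K=(-\infty,0]$, the set $\mathcal O$ is bounded, and $a$ is an integer tending to infinity.

For (i), fix $N\ge2$ and take $X=[0,\sqrt N]$, $x^1=\sqrt N$, $F=ax$ and $G\equiv-1$, with $\kappa_f=a$, $\kappa_g=1/a$ and $\nu_g=\varepsilon_0=1$. Then $z^*=0$ and $y^k=0$, so $\sqrt N\epsilon_{l_\sigma}(\bar z^N)=\sqrt N a\bar x^N\ge a$. Without (i), however, $C=a/2+{\rm O}(1)$.

For (ii), take $N=a^4$, $x=(u,w)\in X=[-1,1]\times[0,1/24]$, $F=-au$ and $G=u+12\xi w$, where $\xi=1$ with probability $2/3$ and $\xi=-1$ otherwise. Then $x^*=0$, $y^*=\kappa_f=a$ and $\kappa_g=\sqrt{145}$. Since $l_\sigma(0,y)=0$ for $y\ge0$, we have $\epsilon_{l_\sigma}(z)\ge l(x,a)=4aw$. By Lemma \ref{skew},
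\begin{gather*}
u^{k+1}=\Pi_{[-1,1]}\big(u^k+\sigma(a-y^{k+1})\big),\qquad w^{k+1}=\Pi_{[0,1/24]}\big(w^k-12\sigma\xi_ky^{k+1}\big),\\
y^{k+1}=\max\big\{0,\ y^k+\sigma(u^{k+1}+12\xi_kw^{k+1})\big\}.
\end{gather*}
The multiplier moves by at most $3\sigma/2$ per step. Along any run of indices with $y^k\le a-1$, the coordinate $u^k$ reaches $1$ within $2/\sigma$ steps, and afterwards $y^k$ gains at least $\sigma/2$ per step. So the first run ends before $k=3a^3$, and $y^k\ge a-6$ from then on. For large $a$ and $k\ge3a^3$, it follows that $w^{k+1}\ge12\sigma(a-6)$ whenever $\xi_k=-1$. By the law of large numbers,
$$
\sqrt N\epsilon_{l_\sigma}(\bar z^N)\ge(16-o(1))a^2
$$
with probability tending to one. Without (ii), $\Lambda={\rm O}(1)$, and both $C$ and $C'$ are at most $(1+\sqrt{145}+o(1))a^2<14a^2$. Thus both printed inequalities fail, even if (i) is corrected.

\medskip
\noindent{\bf The corrected inequalities hold.} Theorem \ref{Lhp} is stronger than part (b) below for all large $N$. Part (b) covers the remaining $N$ as well.

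\begin{proposition}
Assume the setting of Theorem \ref{Lexp} and (\ref{slater}).
\begin{description}
\item[(a)] We have $c\le C$, and hence $\E[\epsilon_{l_\sigma}(\bar z^N)]\le C/\sqrt N$.
\item[(b)] Let $L(\cdot,y,\xi)$ be convex for all $y\in\Ko$ and all $\xi$, as in the proofs of \cite{DWZ}. Then $\epsilon_{l_\sigma}(\bar z^N)\le C'/\sqrt N$ with probability at least $1-3e^{-\ell^2/2}\ge1-5N^{-1/3}$.
\end{description}
\end{proposition}
{\bf Proof}. Let $r=[\kappa_fR+\sigma(\kappa_f^2+\beta_0^2)/2]/\varepsilon_0$. Then
$$
\Lambda\ge R^2/\varepsilon_0+\varepsilon_0/2+2r+\beta_0\ge R+r+\beta_0.
$$
From $f(x^*)\le l(z^*)\le l(\hat x,y^*)\le f(\hat x)-\varepsilon_0Y$ we get $Y\le\kappa_fR/\varepsilon_0\le\Lambda$. Expanding the square in (\ref{const}) now gives (a).

For (b), Proposition \ref{key}, the bound (\ref{Abound}) and convexity give, for $z\in\Z$,
\begin{equation}\label{path}
2\sigma[L(x^k,y,\xi_k)-L(x,y^k,\xi_k)]\le\|z^k-z\|^2-\|z^{k+1}-z\|^2+\sigma^2[(\kappa_f+\kappa_g\|y\|)^2+\beta_0^2].
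\end{equation}
First take $z=(\hat x,0)$ and $d_k=\|z^k-z\|$. This yields $d_{k+1}^2\le d_k^2+2\sigma[\varepsilon_0r+\ip{y^k}{G(\hat x,\xi_k)}]$. Let $\eta_k=\ip{y^k}{G(\hat x,\xi_k)}/d_k$ if $\|y^k\|>r$, and $\eta_k=0$ otherwise. Then $|\eta_k|\le\nu_g$, and (\ref{slater}) shows that
$$
d_{k+1}\le d_k+\sigma(\eta_k-\E_k\eta_k)\qquad\mbox{whenever }\|y^k\|>r.
$$
By (\ref{AH}), outside an event of probability at most $2e^{-\ell^2/2}$, the first $N$ partial sums of $\sigma(\eta_k-\E_k\eta_k)$ lie in $[-\nu_g\ell,\nu_g\ell]$. If $k\le N$ and $\|y^k\|>r$, let $j<k$ be the last index with $\|y^j\|\le r$; it exists because $y^1=0$. Then $d_{j+1}\le R+r+\sigma\beta_0\le\Lambda$. Summing from $j+1$ to $k-1$, we conclude that outside this event
\begin{equation}\label{ybound}
\|y^k\|\le\Lambda+2\nu_g\ell\qquad(k\le N).
\end{equation}

Next take $z=z^*$ in (\ref{path}), and call the bracket on the left $\chi_k$. Since $\E_k\chi_k=\epsilon_\phi(z^k)$, summation and Lemma \ref{compare} give
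$$
\sqrt N\epsilon_{l_\sigma}(\bar z^N)\le c+\sigma\sum_{k=1}^N(\E_k\chi_k-\chi_k).
$$
Let $I_k$ be the indicator of the $k$th inequality in (\ref{ybound}), a function of $\xi_1,\ldots,\xi_{k-1}$. As $\kappa_fR\le\nu_g\Lambda$, we have $|I_k\chi_k|\le\nu_g(Y+2\Lambda+2\nu_g\ell)$. Apply (\ref{AH}) to $-I_k\chi_k$ with $t=\ell$. With probability at least $1-3e^{-\ell^2/2}$, all $I_k$ equal $1$ and
$$
\sqrt N\epsilon_{l_\sigma}(\bar z^N)\le c+\nu_g(Y+2\Lambda)\ell+2\nu_g^2\ell^2\le C'.\eqno\Box
$$

\end{document}
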